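# On the uniform error of boundary estimators in inverse first-exit problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boundary $b$ with $b(0)>0$ is to be estimated from $n$ independent first-exit times of a Brownian motion. We study the estimator that solves the inverse first-exit problem exactly for the empirical distribution. It has no tuning parameter, and for every continuous $b$ it is strongly consistent, uniformly on intervals $[a,T]$ with $a>0$. For Hölder boundaries with exponent $\beta\le1$ and constant $L$, the uniform error on $[a,T]$ has three regimes. For $\beta>1/2$ the maximal error, weighted by the square root of the exit density, is almost surely asymptotic to $\log n/\sqrt{\pi n}$, and this order is minimax. For $\beta=1/2$ the estimator is minimax up to a factor $\log n$, and the polynomial exponent of the rate depends on $L$ through an Ornstein–Uhlenbeck eigenvalue. For $\beta<1/2$ the minimax rate is $(\log n)^{-\beta/(1-2\beta)}$, and after a shift depending on $(n,\beta,L)$ the estimator attains the exact minimax constant. On $[0,T]$ the minimax rate is $(\log n)^{-\beta}$. These results correct and extend the convergence theorem of Gür and Pötzelberger (2021).

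**Keywords** Empirical estimator · Inverse first passage times · Minimax rates · Hölder boundaries

## 1 Introduction

In many applications of diffusion models one records only the times at which a threshold is reached. Default times of firms and firing times of neurons are examples. The threshold is hidden and has to be inferred from these times.

Let $W$ be a standard Brownian motion and let $b:[0,\infty)\to\mathbb R$ be continuous with $b(0)=b_0>0$. We write $F$ for the distribution of
$$\tau=\inf\{t>0\mid W(t)\ge b(t)\}\in(0,\infty],\tag{1}$$
and $f$ for its density, if there is one. The standard normal density and survival function are $\phi$ and $\bar\Phi$, and $\phi_v$ is the $N(0,v)$ density.

The direct problem asks for $F$, the inverse problem for $b$. Anulova (1980) obtained solutions of the inverse problem as limits of solutions for discrete distributions. Uniqueness is due to Chen et al. (2011) and, in general, to Ekström and Janson (2016), who linked the problem to optimal stopping. Klump (2022) treats it by stochastic orders. For numerical approximations with known $F$, see Zucca and Sacerdote (2009) and Potiron (2021).

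Numerical work often starts from the master equation
$$\bar\Phi\Big(\frac{b(t)}{\sqrt t}\Big)=\int_0^t\bar\Phi\Big(\frac{b(t)-b(r)}{\sqrt{t-r}}\Big)\,dF(r).\tag{2}$$
If $b$ is locally Hölder with exponent greater than $1/2$, then $f$ exists, is continuous on $[0,\infty)$, and satisfies
$$f(t)=\frac{b(t)}t\phi_t(b(t))-\int_0^t\frac{b(t)-b(r)}{t-r}\,\phi_{t-r}(b(t)-b(r))f(r)\,dr.\tag{3}$$
See Lee (2018), and Peskir (2002) for continuously differentiable $b$. Taillefumier and Magnasco (2013) describe a phase transition of the direct problem at the exponent $1/2$.

The work closest to ours is Gür and Pötzelberger (2021). They estimate $b$ from a sample $\tau_1,\dots,\tau_n$ by inserting the empirical distribution $\hat F_n$ into (2). Their Theorem 1 states that, for continuously differentiable $b$, the uniform error on $[0,T]$ is almost surely $o((\log n+\eta\log\log n)^{1/2}n^{-1/2})$ for $\eta>1/2$. This statement is too strong. It fails for constant boundaries (Sect. 2), and no estimator has this rate uniformly over a Hölder class, even away from the origin (Sect. 4).

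Here we determine the attainable accuracy, without assuming differentiability. We keep the idea of inserting $\hat F_n$, but insert it into the inverse problem itself, since (2) neglects the overshoot that comes with a discrete exit distribution. For Hölder exponent $\beta$ and constant $L$, the uniform error on $[a,T]$, $a>0$, has the following bounds.

| Exponent | Upper bound for our estimator | Minimax lower bound |
|---|---|---|
| $1/2<\beta\le1$ | $Cn^{-1/2}\log n$ | $\kappa n^{-1/2}\log n$ |
| $\beta=1/2$ | $Cn^{-\gamma}\log n$ | $\kappa n^{-\gamma}$ |
| $0<\beta<1/2$ | $(1+o(1))d_n/2$, after adding $d_n/2$ to the estimator | $(1-o(1))d_n/2$ |

The exponent $\gamma=\gamma(L)<1/2$ and the sequence $d_n\asymp(\log n)^{-\beta/(1-2\beta)}$ are defined in Sect. 2. For $\beta>1/2$ we also find the exact almost sure limit of the normalized error.

Section 2 introduces the estimator, states the main theorem and proves the upper bounds. Section 3 linearizes the residuals and derives the exact limit. Section 4 contains the lower bounds.

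## 2 Empirical estimator

Hold the sample fixed and let $W$ be independent of it. Define $\hat b_n(t)$, $t>0$, by
$$\hat w(t,\hat b_n(t))=\frac1n,\qquad \hat w(t,x)=P\big(W(t)>x,\ W(\tau_i)<\hat b_n(\tau_i)\text{ for all }\tau_i<t\big).\tag{4}$$
The equation is solved successively at the finite order statistics, which are a.s. distinct, and then at all other $t$. The function $\hat w(t,\cdot)$ decreases strictly and continuously from $1-\hat F_n(t-)$ to $0$. So the solution exists and is unique if at least two observations are $\ge t$. Otherwise we put $\hat b_n(t)=-\infty$.

Let $\hat c$ equal $\hat b_n$ at the observations and $+\infty$ elsewhere. Its exit time has distribution exactly $\hat F_n$. Thus $\hat c$ is Anulova's discrete solution for $\hat F_n$; see Ekström and Janson (2016, Sect. 4).

Fix $0<a<T$ and let $\|\cdot\|$ be the supremum norm on $[a,T]$. For $0<\beta\le1$ and $L>0$ put
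$$\mathcal H(\beta,L)=\{b\mid b(0)=b_0,\ |b(t)-b(s)|\le L|t-s|^\beta\text{ for all }s,t\ge0\}.$$

For $\beta>1/2$ let $\lambda=1/2$. For $\beta=1/2$ let $\lambda=\lambda(L)$ be the smallest eigenvalue of $-\frac12(\partial_z^2-z\partial_z)$ in $L^2((L,\infty),\phi)$, with Dirichlet condition at $L$. This eigenvalue increases strictly from $\lambda(0)=1/2$. In both cases put
$$\gamma=\frac1{1+2\lambda}.$$
For instance, $\beta=1/2$ and $L=1$ give the eigenfunction $z^2-1$ and $\gamma=1/3$. For $\beta<1/2$ put
$$d_n=(1-\beta)L\left(\frac{L^2\beta^2(1-\beta)}{(1-2\beta)\log n}\right)^{\beta/(1-2\beta)}.$$

**Theorem 1** *Let $b$ be continuous with $b(0)=b_0>0$, and let $0<a<T$.*

1. *Almost surely, $\|\hat b_n-b\|\to0$.*

2. *Let $b\in\mathcal H(\beta,L)$. There are $C,K,n_0$ and $\epsilon_n\to0$, depending only on $(\beta,L,b_0,a,T)$, such that for $n\ge n_0$, with probability at least $1-n^{-2}$,*
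$$\|\hat b_n-b\|\le Cn^{-\gamma}\log n\qquad\text{if }\beta\ge1/2,\tag{5}$$
$$-(1+\epsilon_n)d_n\le\hat b_n-b\le\epsilon_nd_n\ \text{ on }[a,T]\qquad\text{if }\beta<1/2,\tag{6}$$
*and, for every $\beta$,*
$$\sup_{0\le t\le T}\big|\hat b_n\big(t\vee(K/\log n)\big)-b(t)\big|\le C(\log n)^{-\beta}.\tag{7}$$

3. *If $b\in\mathcal H(\beta,L)$ with $\beta>1/2$, then $f>0$ on $[a,T]$ and, almost surely,*
$$\lim_{n\to\infty}\frac{\sqrt n}{\log n}\sup_{a\le t\le T}\sqrt{f(t)}\,|\hat b_n(t)-b(t)|=\frac1{\sqrt\pi}.\tag{8}$$

**Remark** 1. The theorem involves $b$ only on $[0,T]$. It therefore covers every continuously differentiable boundary with $b(0)>0$, and it is unaffected by censoring at $T$.

2. The estimator $b_n^*$ of Gür and Pötzelberger (2021) satisfies $\bar\Phi(b_n^*(\tau_{(1)})/\sqrt{\tau_{(1)}})=1/(2n)$ at the smallest observation. For $b\equiv b_0$ we have $\bar\Phi(b_0/\sqrt{\tau_{(1)}})=E_n/(2n)$, where $E_n=nF(\tau_{(1)})$ converges in distribution to a standard exponential variable $E$. Mills' ratio gives
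$$(\log n)\big(b_n^*(\tau_{(1)})-b_0\big)\to\tfrac12b_0\log E\quad\text{in distribution}.$$
Hence the rate stated in their theorem does not hold.

The proof uses the optimal stopping rule of one boundary, shifted in space, in the stopping problem of the other. The gain from the shift is then compared with the sampling error. We prepare it with four lemmas.

Let $\omega(v)=Lv^\beta$ in the Hölder case. Otherwise let $\omega$ be the modulus of continuity of $b$ on $[0,T]$. The positive constants $C$ and $\kappa$ may change from line to line and depend only on $(\omega,b_0,a,T)$. We write $\ell=(\log n)/n$ and $U=\hat F_n-F$.

A *barrier* $c$ is either $b$ or a discrete barrier, that is, a function equal to $+\infty$ except at finitely many positive times. Its exit time $\tau_c$ has distribution $F_c$. Put
$$w_c(t,x)=P(W(t)>x,\ \tau_c\ge t),\qquad u_c=-\partial_xw_c.$$
Then $w_{\hat c}=\hat w$, and we abbreviate $w=w_b$, $u=u_b$.

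Given $c$ and a point $(t,x)$, with $x<b(t)$ if $c=b$, let $X_r=x+B(t-r)$, $0\le r\le t$, where $B$ is a Brownian motion. Define
$$A_r=\{X_q<c(q)\text{ for all }q\in[r,t)\},\qquad g(r)=P(A_r).$$
The function $g$ is nondecreasing. Time reversal of the Brownian bridge gives, for $0<s<t$,
$$u_c(t,x)=\mathbb E(u_c(s,X_s);A_s)\le s^{-1/2}g(s).\tag{9}$$

The first lemma is a local form of the representation of Ekström and Janson (2016, Theorems 2.6 and 2.7), and the proof follows their discretization.

**Lemma 1** *For every barrier $c'$, $\delta\in\mathbb R$ and $0\le s<t$,*
$$w_{c'}(t,x-\delta)\ge\mathbb E\big(w_{c'}(s,X_s-\delta);A_s\big)-\int_{[s,t)}g\,dF_{c'}.$$
*Equality holds if $c'=c$ and $\delta=0$.*

*Proof* Let $c'$ be discrete. Choose $s=r_0<\dots<r_m=t$ to include all times in $[s,t)$ at which $c'$ is finite. We have
$$P(W(r_j)>y,\ \tau_{c'}>r_j)=\big(w_{c'}(r_j,y)-F_{c'}\{r_j\}\big)_+.$$
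By the Markov property and $A_{r_j}\subset A_{r_{j+1}}$,
$$\begin{aligned}\mathbb E\big(w_{c'}(r_{j+1},X_{r_{j+1}}-\delta);A_{r_{j+1}}\big)&=\mathbb E\big((w_{c'}(r_j,X_{r_j}-\delta)-F_{c'}\{r_j\})_+;A_{r_{j+1}}\big)\\&\ge\mathbb E\big(w_{c'}(r_j,X_{r_j}-\delta);A_{r_j}\big)-g(r_j)F_{c'}\{r_j\}.\end{aligned}$$
If $c'=c$ and $\delta=0$ this is an equality, because $w_c(r_j,y)-F_c\{r_j\}$ is nonnegative for $y<c(r_j)$ and nonpositive otherwise. Sum over $j$.

For $c'=b$, restrict $b$ to finer and finer dyadic grids. On a compact interval away from its starting time, the maximum of a Brownian motion minus $b$ has no atoms, since it has an independent Gaussian summand. Hence the discrete survival events, forward and backward, decrease to the continuous ones up to null sets. The exit distribution functions converge uniformly on $[0,t]$, because $F$ is continuous. As the functions $g$ are monotone and bounded, all terms converge. □

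Let $R$ be a Rayleigh variable, $P(R>z)=e^{-z^2/2}$. The next lemma is a standard comparison; for stochastic orders in the inverse problem see Klump (2022).

**Lemma 2** *Let $r=t-v$ and $g(r)>0$. The law of $X_r$ given $A_r$ is stochastically*

1. *smaller than the unconditional law of $X_r$;*
2. *larger than the law of $y-\sqrt vR$, if $y\le x$ and $c\ge y$ on $[r,t)$;*
3. *smaller than the law of $y-\sqrt vR$, if $y>x$ and $c\le y$ on $[r,t)$.*

*Here $c$ may also be the minimum of a discrete barrier and a constant.*

*Proof* The likelihood ratio order is preserved by Gaussian convolution, since the Gaussian kernel is totally positive of order two. It is also preserved when two laws are conditioned on $(-\infty,y_1)$ and $(-\infty,y_2)$ with $y_1\le y_2$. So for discrete barriers the conditional law of $X_r$ increases with the starting point and with the barrier. Dyadic approximation extends this to the other cases.

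Now compare $c$ with $+\infty$ and with the constant $y$. For the constant barrier, the reflection principle shows that the conditional law tends to that of $y-\sqrt vR$ as the starting point increases to $y$. □

For $\beta<1/2$ and $d>0$ define $v_d$ by $(1-\beta)Lv_d^\beta=d$, and put
$$\mu_d(v)=L\beta(v\vee v_d)^{\beta-1},\qquad I(d)=\frac12\int_0^\infty\mu_d^2=\frac{L^2\beta^2(1-\beta)}{1-2\beta}\,v_d^{2\beta-1}.$$
Then $I(d_n)=\log n$. The path $d+\int_0^v\mu_d$ follows the tangent from $(0,d)$ to the curve $Lv^\beta$ and then the curve itself. This is the usual tangent construction for Brownian motion above a wall; see Smith and Meerson (2018).

**Lemma 3** *Let $M=2+b_0+\omega(T)$, $0<t\le T$ and $s=t/2$. If $|x|\le M$ and $c\ge-M$ on $[s,t)$, then*
$$\mathbb E(u(s,X_s-z)\mid A_s)\ge e^{-C/t},\qquad0\le z\le1.\tag{10}$$
*For $0<d\le1$ we have $u(t,b(t)-d)\ge e^{-C/t}S(d)$, where*
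$$S(d)=P\big(d+B(v)>\omega(v)\text{ for all }v\le T\big)>0.$$
*If $\beta\ge1/2$, then $S(d)\ge\kappa d^{2\lambda}$. Moreover, as $d\to0$,*
$$w(t,b(t)-d)\ge e^{-C/t}\times\begin{cases}\kappa d^{1/\gamma},&\beta\ge1/2,\\ e^{-(1+o(1))I(d)},&\beta<1/2.\end{cases}\tag{11}$$

*Proof* By Lemma 2,
$$P(-M'\le X_s\le-M\mid A_s)\ge\bar\Phi(2M/\sqrt s)-e^{-(M'-M)^2/(2s)}.$$
For a large constant $M'$ this is at least $e^{-C/t}$ for all $t\le T$.

Choose $s_0>0$ with $\omega(s_0)\le b_0/2$, and let $y\in[-M'-1,-M]$. Consider the path that moves linearly from $0$ to $y$ in time $s\wedge s_0$ and then rests. The Brownian bridge from $(0,0)$ to $(s,y)$ stays within $1\wedge(b_0/4)$ of this path with probability at least $\kappa$, and then it stays below $b$. Thus $u(s,y)\ge\kappa\phi_s(y)$, and (10) follows.

For $c=b$ and $x=b(t)-d$ we have $g(s)\ge S(d)$, so (9) gives the bound on $u$. Positivity of $S$ follows from the full support of Wiener measure. It remains to bound $S$, since (11) then follows by integration in $d$.

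*Case $\beta>1/2$.* Let $Y^d$ be a three-dimensional Bessel process started at $d$, coupled so that $Y^0\le Y^d\le Y^0+d$. By the $h$-transform relation with killed Brownian motion,
$$S(d)=\mathbb E\Big(\frac d{Y^d(T)};\,Y^d>\omega\text{ on }(0,T]\Big)\ge d\,\mathbb E\Big(\frac1{Y^0(T)+1};\,Y^0>\omega\text{ on }(0,T]\Big).$$
The Dvoretzky–Erdős test gives $Y^0(v)/v^\beta\to\infty$ a.s. as $v\to0$. With the Markov property, the last event therefore has positive probability.

*Case $\beta=1/2$.* We use the time change of Breiman (1967). At $v=d^2e^\sigma$, the process $(d+B(v))/\sqrt v$ is an Ornstein–Uhlenbeck process in $\sigma$ with generator $\frac12(\partial_z^2-z\partial_z)$. Let $P_\sigma$ be its semigroup with killing at $L$, and $\varphi>0$ the normalized first eigenfunction.

On survival up to $v=d^2$, the initial density is positive on $(L,\infty)$ and does not depend on $d$. Bound it below by $q\phi$ with $0<q\le1$. For $e^\sigma=T/d^2\ge1$ the spectral theorem yields
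$$S(d)\ge\langle q,P_\sigma q\rangle\ge\langle q,\varphi\rangle^2e^{-\lambda\sigma}=\kappa d^{2\lambda}.$$
Larger $d$ are covered by monotonicity. For later use, $\langle1,P_\sigma1\rangle\le e^{-\lambda\sigma}$ gives
$$P\big(B(v)>L\sqrt v\text{ for all }v\in[v',v'']\big)\le(v'/v'')^\lambda.\tag{12}$$

*Case $\beta<1/2$.* Fix $\epsilon\in(0,1)$. If $B(v)>\int_0^v\mu_d-\epsilon d$ on $[0,T]$, then $(1+\epsilon)d+B>\omega$. Without the drift, this event has probability at least $\kappa\epsilon d$. The Cameron–Martin formula and Hölder's inequality give
$$S((1+\epsilon)d)\ge(\kappa\epsilon d)^{(1+\epsilon)/\epsilon}e^{-(1+\epsilon)I(d)}.$$
Since $I(d)$ is a multiple of a negative power of $d$, we obtain $\log S(d)\ge-(1+o(1))I(d)$. □

For $c=\hat c$ the function $g$ depends on the sample. We therefore need a bound that holds for all monotone functions at once.

**Lemma 4** *For large $n$ there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which the following holds. For every interval $J\subset[0,T]$, every nondecreasing $g:J\to[0,m]$ and both $\nu=F$ and $\nu=\hat F_n$,*
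$$\Big|\int_Jg\,dU\Big|\le C\Big(\ell\int_Jg^2\,d\nu\Big)^{1/2}+C\ell m.\tag{13}$$
*In particular, for $m=1$ and $0<\eta\le1$,*
$$\Big|\int_Jg\,dU\Big|\le\eta\int_Jg\,d\nu+C\ell/\eta.\tag{14}$$

*Proof* By the quantile transformation we may work with a uniform sample on $[0,1]$. For $y\in\{0,1/n,\dots,1\}$ put
$$J_0=[y-\ell,y+1/n],\qquad J_j=[y-2^j\ell,\,y-2^{j-1}\ell),\quad1\le j\le\log_2n.$$
Let $\xi_j=(n/|J_j|)^{1/2}\sup|U(J')|$, the supremum being over intervals $J'\subset J_j$.

First replace $n\hat F_n$ by a Poisson process of intensity $n$. For fixed $y$ the $\xi_j$ are then independent. Since $n|J_j|\ge\log n$, the maximal form of Bernstein's inequality gives
$$P(\xi_j>z)\le2\exp\big(-\kappa\min(z^2,z\sqrt{\log n})\big).$$
So there are $C_0,\kappa_0>0$ with
$$P(\xi_j^2>C_0\log n)\le n^{-5},\qquad\mathbb E\exp\big(\kappa_0\min(\xi_j^2,C_0\log n)\big)\le2.$$
By Markov's inequality, $\sum_j\xi_j^2\le C\log n$ outside an event of probability $n^{-4}$. Take the union over $y$ and condition on the total number of points being $n$. This multiplies the failure probability by at most $3\sqrt n(n+1)$, and defines $\Omega_n$.

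Extend $g$ by zero to the left, and choose $y$ so that the right end of $J$ lies in $(y,y+1/n]$. The level sets of $g$ are intervals. Hence the contribution of $J_j$ to $\int g\,dU$ is at most $\xi_j(|J_j|/n)^{1/2}\sup_{J_j}g$ in absolute value. For $j=0$ this is at most $C\ell m$. For $j\ge1$, monotonicity gives $|J_j|\sup_{J_j}g^2\le2\int_{J_{j-1}}g^2\,dF$. The Cauchy–Schwarz inequality proves (13) for $\nu=F$.

Applied to $g^2$, this bound gives $\int g^2dF\le2\int g^2d\hat F_n+C\ell m^2$, and the case $\nu=\hat F_n$ follows. □

*Proof of Theorem 1, parts 1 and 2* We work on $\Omega_n$ with $n$ large. Then $1-\hat F_n(T)\ge\kappa$ by Lemmas 3 and 4, so $\hat b_n$ is finite on $(0,T]$. Since $a$ is arbitrary, an estimate once proved may also be used with a smaller $a$.

Define $Q_t(p)$ by $\hat w(t,Q_t(p))=p$. Gaussian convolution and truncation preserve log-concavity. Hence $\hat w(t,\cdot)$ is log-concave, and $Q_t(p)$ is an increasing concave function of $\log(1/p)$. For $1/n\le p<p'$ it follows that
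$$y\le Q_t(p'),\quad Q_t(p)\le y'\quad\Longrightarrow\quad y\le\hat b_n(t)\le y'+\frac{\log(np)}{\log(p'/p)}(y'-y).\tag{15}$$

*Step 1: consistency and the interval $[0,T]$.* From now on $(c,c')$ is $(b,\hat c)$ or $(\hat c,b)$. Then $F_{c'}-F_c=\pm U$, with the upper sign in the first case. Subtract the equality in Lemma 1 from the inequality, with $s=0$ and $\delta=0$. Since $w(t,x)=0$ for $x\ge b(t)$, the two cases and (13) give
$$|\hat w-w|\le C\sqrt\ell\quad\text{on }(0,T]\times\mathbb R.\tag{16}$$

Suppose $w(t,b(t)-d)\ge2n^{-1/4}$. Then $Q_t(n^{-1/4})\ge b(t)-d$ and $Q_t(n^{-1/3})\le b(t)$, so (15) gives $|\hat b_n(t)-b(t)|\le8d$. For fixed $d$, Lemma 3 shows that the supposition eventually holds on $[a,T]$. The Borel–Cantelli lemma proves part 1.

In the Hölder case take $d=(\log n)^{-\beta}$. If $\beta<1/2$, then $I(d)=o(\log n)$. So for every $\beta$, (11) gives $w(t,b(t)-d)\ge e^{-C/t}n^{-o(1)}$. This exceeds $2n^{-1/4}$ for $t\ge K/\log n$ if $K$ is large. The Hölder condition on $[0,K/\log n]$ completes the proof of (7).

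*Step 2: the basic inequality.* The same subtraction for general $s$ and $\delta$, combined with (16) at time $s$, yields
$$w_{c'}(t,x-\delta)-w_c(t,x)\ge g(s)\Big(\int_0^\delta\mathbb E(u(s,X_s-z)\mid A_s)\,dz-C\sqrt\ell\Big)\mp\int_{[s,t)}g\,dU.\tag{17}$$
Let $t\in[a,T]$, $s=t/2$, $|x|\le M$ and $n^{-1/2}\log n\le\delta\le1$. By Step 1, $\hat c\ge\hat b_n\ge-M$ on $[s,t)$. So (10) applies to both barriers, and
$$w_{c'}(t,x-\delta)\ge w_c(t,x)+\kappa\delta g(s)-\Big|\int_{[s,t)}g\,dU\Big|.\tag{18}$$
The equality in Lemma 1 also shows that
$$w_c(t,x)+\int_{[s,t)}g\,dF_c\le g(s).\tag{19}$$

*Step 3: the case $\beta<1/2$.* Insert (14), with $\nu=F_c$ and $\eta=\kappa\delta$, into (18). By (19),
$$w_{c'}(t,x-\delta)\ge w_c(t,x)-C\ell/\delta.$$
Fix $0<\epsilon<1/8$ and put $\delta=n^{-\epsilon}$, $p=n^{-1+2\epsilon}$. Then $\ell/\delta=o(p)$.

With $c=\hat c$ and $x=b(t)+\delta$ we obtain $Q_t(p)\le b(t)+\delta$. With $c=b$ and $x=b(t)-d$, where $I(d)=(1-3\epsilon)\log n$, (11) gives
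$$\hat b_n(t)\ge Q_t(p)\ge b(t)-(1-3\epsilon)^{-\beta/(1-2\beta)}d_n-\delta.$$
The choice $I(d)=\frac13\log n$ gives in the same way $Q_t(n^{-1/2})\ge b(t)-Cd_n$, with $C$ independent of $\epsilon$. By (15), $\hat b_n(t)\le b(t)+2\delta+C\epsilon d_n$. As $\epsilon$ is arbitrary and $\delta=o(d_n)$, (6) follows.

*Step 4: a sharper comparison for $\beta\ge1/2$.* Put
$$\rho=n^{-\gamma}\log n,\qquad p_1=(\log n)^{8/5}/n,\qquad p_2=(\log n)^{9/5}/n.$$
We claim that there is a constant $K_1\ge1$ with the following property. Let $t\in[a,T]$, $s=t/2$ and $K_1\rho\le\Delta\le\min(1,\sqrt{a/2})$. Suppose that $|x-b(t)|\le\Delta$, that $w_c(t,x)\ge p_1$, and that for all $r\in[s,t)$
$$c(r)\ge b(r)-\Delta,\qquad w_c(r,y_r)\le p_1,\quad\text{where }y_r=b(r)+2\Delta+\sqrt{t-r}.\tag{20}$$
Then
$$w_{c'}(t,x-\Delta)\ge w_c(t,x)-p_1/2.\tag{21}$$

To prove this, let $r=t-v$ with $\Delta^2\le v\le t-s$. Let $G(y)$ be the probability that a backward Brownian motion from $(r,y)$ stays below $c$ on $[s,r)$. The function $G$ is nonincreasing, and $g(s)=\mathbb E(G(X_r);A_r)$. Since $|x-b(r)|\le C\sqrt v$, Lemmas 2 and 3 give
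$$\frac{g(s)}{g(t-v)}\ge\mathbb EG(X_r)\ge P\big(X_r\le b(r)-\Delta-\sqrt v\big)\,S(\sqrt v)\ge\kappa v^\lambda.\tag{22}$$

By (9), $u_c(r,\cdot)\le CG$. With (20) we get $w_c(r,y)\le p_1+C(y_r-y)_+G(y)$. The equality in Lemma 1 and $w_c(t,x)\ge p_1$ now yield
$$\int_{[t-v,t)}g\,dF_c\le C\,\mathbb E\big((y_r-X_r)_+;A_s\big)\le C\sqrt{v\log n}\;g(s).\tag{23}$$
For the last inequality, note that $y_r-X_r\le C\sqrt v+|B(v)|$, that $\mathbb E(|B(v)|-2\sqrt{v\log n})_+\le C\sqrt v\,n^{-2}$, and that $g(s)\ge p_1$ by (19).

Split the integral in (18) at $t-\Delta^2$. On $[t-\Delta^2,t)$ use (14) with $\eta=(\log n)^{-11/20}$ and (23). This part is $o(\Delta g(s))+o(p_1)$.

On $J=[s,t-\Delta^2)$ use (13), with $m=C\Delta^{-2\lambda}g(s)$ from (22). Since $\ell\Delta^{-1-2\lambda}\le1/\log n$, the term $\ell m$ is $o(\Delta g(s))$. For the square root term there are two cases.

- If $\beta=1/2$, then $\lambda>1/2$. Multiplying the bounds from (22) and (23) on dyadic intervals and summing gives $\int_Jg^2dF_c\le C\sqrt{\log n}\,\Delta^{1-2\lambda}g(s)^2$. The square root term is $o(\Delta g(s))$.
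- If $\beta>1/2$, the kernel in (3) is bounded by $L(t-r)^{\beta-3/2}$, so Gronwall's inequality for integrable kernels gives $f\le C$ on $[0,T]$. By (22), $\int_Jg^2dF\le Cg(s)^2\log n$. The square root term is at most $C\rho g(s)\le C\Delta g(s)/K_1$.

For large $K_1$ the gain $\kappa\Delta g(s)$ in (18) absorbs all terms containing $g(s)$. This proves (21).

*Step 5: proof of (5).* Apply the claim with $c=b$, $\Delta=K_1\rho$ and $x=b(t)-\Delta$. By (11), $w(t,x)\ge\kappa(\log n)^2/n\ge2p_2$. Hence
$$\hat c(t)\ge\hat b_n(t)\ge Q_t(p_2)\ge b(t)-C\rho.\tag{24}$$
We use this bound on $[a/4,T]$.

For the other direction put $D(r)=Q_r(p_1)-b(r)$ and
$$\Delta^*=\sup_{a/4\le r\le T}\Big(D(r)-\sqrt{(a-r)_+}\Big).$$
By Step 1, $D\le o(1)$ uniformly on $[a/4,T]$. Suppose $\Delta^*>K_2\rho$ for a large constant $K_2$. Choose $t$ with $D(t)-\sqrt{(a-t)_+}\ge\Delta^*/2$ and put $\Delta=D(t)$. Then $t\ge a/2$ and $K_2\rho/2\le\Delta=o(1)$. For $r\in[t/2,t)$,
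$$D(r)\le\Delta^*+\sqrt{(a-t)_+}+\sqrt{t-r}\le2\Delta+\sqrt{t-r}.$$
Together with (24), this verifies (20) for $c=\hat c$. The claim, on $[a/2,T]$ and with $x=b(t)+\Delta=Q_t(p_1)$, gives $0=w(t,b(t))\ge p_1/2$. This is a contradiction.

So $Q_t(p_1)\le b(t)+K_2\rho$ on $[a,T]$. Since $\log(np_1)/\log(p_2/p_1)=8$, (15) and (24) prove (5). □

## 3 Asymptotic residuals

Fix $b\in\mathcal H(\beta,L)$ with $\beta>1/2$, so that $\rho=n^{-1/2}\log n$. We first record the uniform version of a classical boundary relation:
$$u(t,b(t)-d)/d\to2f(t)\quad(d\downarrow0),\quad\text{uniformly on }[a,T].\tag{25}$$

By the strong Markov property, $u(t,x)=\phi_t(x)-\int_0^t\phi_v(x-b(t-v))f(t-v)\,dv$. This vanishes for $x\ge b(t)$. Take the second difference at $b(t)$ with step $d$ and substitute $v=d^2z$. Then
$$\frac{u(t,b(t)-d)}d=O(d)+\int_0^{t/d^2}\big(2\phi_z(y)-\phi_z(y+1)-\phi_z(y-1)\big)f(t-d^2z)\,dz,$$
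where $y=(b(t)-b(t-d^2z))/d$ satisfies $|y|\le Ld^{2\beta-1}z^\beta$. The integrand is bounded by $C\min(z^{-1/2},z^{-3/2})$, and $\int_0^\infty(\phi_z(0)-\phi_z(1))\,dz=1$. Dominated convergence proves (25). By Lemma 3, $f\ge\kappa$ on $[a,T]$.

Let $N$ be the largest power of $2$ not exceeding $n$. Define
$$v_0=\frac{(\log N)^6}N,\qquad v_1=(\log N)^{-2/(\beta-1/2)},\qquad Z_n(t)=\int_{[t-v_1,\,t-v_0)}\frac{dU(r)}{\sqrt{t-r}}.$$
On $\Omega_n$, (13) gives $\|Z_n\|\le C\rho$.

Gür and Pötzelberger (2021) formally derived an Abel equation for their residuals and observed that it has no classical solution. The next result shows that a truncated Abel inverse describes the residuals of $\hat b_n$. Such inverses, with logarithmically divergent variance, are familiar from Wicksell's problem (Groeneboom and Jongbloed 1995).

**Proposition 1** *Let $b\in\mathcal H(\beta,L)$ with $\beta>1/2$. Almost surely,*
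$$\Big\|\hat b_n-b+\frac{Z_n}{\sqrt{2\pi}\,f}\Big\|=o(\rho).$$

*Proof* We work on $\Omega_n$. All estimates are uniform in $t\in[a,T]$. We use (17) with $s=t-h$, $h=(\log n)^{-1/2}$, in two situations:

- $c=b$ and $w(t,x)=2p_2$, so that $x=b(t)-o(\rho)$ by (11);
- $c=\hat c$ and $x=Q_t(p_1)$, so that $|x-b(t)|\le C\rho$ by Step 5 above.

In both, $g\ge p_1$ by Lemma 1.

*Step 1: the shape of $g$.* For $\rho^2\le v\le h$ put $\alpha=C(\rho+v^\beta)$, with $C$ large. Then $c\ge x-\alpha$ on $[t-2v,t)$. If $c=b$, also $c\le x+\alpha$ there.

If $c=\hat c$, then $c\le x+\alpha/2$ at the observations in $[t-2v,t)$, by (5). By (13) and $f\ge\kappa$, every subinterval of $[a/2,T]$ of length $C\ell$ contains an observation. Outside an event of probability $n^{-3}$, the path $X$ moves by at most $C\sqrt{\ell\log n}=C\rho$ on all intervals of that length. So replacing $c$ by $c\wedge(x+\alpha)$ on $[t-2v,t)$ changes the events $A_r$, $r\ge t-2v$, by probability at most $n^{-3}$. It changes the corresponding conditional probabilities by $O(n^{-2})$.

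Up to this error, Lemma 2 gives, in the stochastic order and conditionally on $A_{t-v}$,
$$\sqrt vR-\alpha\ \preceq\ x-X_{t-v}\ \preceq\ \sqrt vR+\alpha.\tag{26}$$
Let $v<v'\le2v$ and let $\zeta$ be standard normal and independent of $R$. By the reflection principle, $g(t-v')/g(t-v)$ lies, up to $O(n^{-2})$, between the two probabilities
$$P\big(\sqrt{v'-v}\,|\zeta|<\sqrt vR\pm2\alpha\big).$$
For $\alpha=0$ they equal $\mathbb E\exp(-\zeta^2(v'-v)/(2v))=\sqrt{v/v'}$. Since $R$ has a bounded density,
$$\sqrt{v'}\,g(t-v')=\sqrt v\,g(t-v)\big(1+O(\rho/\sqrt v+v^{\beta-1/2})\big).$$

Multiply these relations along dyadic scales. With $\theta=\sqrt{v_1}\,g(t-v_1)$ and a large constant $K_3$, we obtain
$$\begin{aligned}g(t-v)&=\theta v^{-1/2}\big(1+O(\log^{-2}n)\big),&&v_0\le v\le v_1,\\ g(t-v)&\le C\theta v^{-1/2},&&K_3\rho^2\le v\le h,\\ g(s)&=\theta h^{-1/2}(1+o(1)).\end{aligned}\tag{27}$$

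*Step 2: the sampling error.* We show that
$$\int_{[s,t)}g\,dU=\theta\big(Z_n(t)+o(\rho)\big)+o(p_1).\tag{28}$$
Write $r=t-v$ for the variable of integration. By (13), the range $v\le K_3\rho^2$ contributes $O(\rho\sqrt\ell)=o(p_1)$. By (13) and (27), the ranges $K_3\rho^2<v\le v_0$ and $v_1<v\le h$ contribute at most
$$C\theta\big(\sqrt{\ell\log\log n}+\ell/\rho\big)=\theta\,o(\rho).$$

Divide $(v_0,v_1]$ into $O(\log^3n)$ intervals $(v,(1+\eta)v]$ with $\eta\asymp\log^{-2}n$. Each has length at least $\ell$. On each, the monotone functions $g(r)$ and $\theta(t-r)^{-1/2}$ lie within $C\eta\theta v^{-1/2}$ of one constant. Subtract a common lower bound and apply (13) to both. Their integrals then differ by at most $C\eta\theta v^{-1/2}\sqrt{\ell\eta v}$. The sum of these errors is $O(\theta\sqrt\ell)$, which proves (28).

*Step 3: the gain.* By (25) and the boundedness of $u$, we have $u(s,y)\le C(b(s)-y)_+$. Use (25), (26) with $v=h$, and $\mathbb ER=\sqrt{\pi/2}$. Uniformly for $z=O(\rho)$,
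$$\mathbb E(u(s,X_s-z)\mid A_s)=\sqrt{2\pi h}\,\big(f(t)+o(1)\big).$$
Also $\sqrt{\ell/h}=o(\rho)$. So for $\delta=O(\rho)$, of either sign, (17) becomes
$$w_{c'}(t,x-\delta)\ge w_c(t,x)+\theta\big(\sqrt{2\pi}f(t)\delta\mp Z_n(t)-o(\rho)\big)-o(p_1).$$

Fix $\epsilon>0$, put $z_n=Z_n(t)/(\sqrt{2\pi}f(t))$ and choose $\delta=\pm z_n+\epsilon\rho$. The bracket is then positive. In the first situation we get $Q_t(p_2)\ge b(t)-z_n-2\epsilon\rho$. In the second we get $w(t,x-\delta)>0$, hence $Q_t(p_1)\le b(t)-z_n+\epsilon\rho$. The proposition follows from (15) and the Borel–Cantelli lemma. □

It remains to find the maximum of $Z_n$. We use the standard comparison of a logarithmically correlated field with a branching random walk, and the following three results.

- On a suitable probability space there are independent Brownian bridges $V_i$ with $\sup_r|n(\hat F_n(r)-F(r))-\sum_{i\le n}V_i(F(r))|=O(\log^2n)$ a.s. (Komlós et al. 1975).
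- If the covariances of two centered Gaussian vectors of dimension $q$ differ entrywise by at most $\epsilon$, their expected maxima differ by at most $2\sqrt{\epsilon\log q}$ (Chatterjee 2005, Theorem 1.2).
- In a branching random walk with $q\ge2$ children per particle and independent $N(0,\sigma^2)$ steps, the maximum of generation $k$ is a.s. asymptotic to $k\sigma\sqrt{2\log q}$ (Biggins 1976). By Gaussian concentration, so is its expectation.

*Proof of Theorem 1, part 3* By Proposition 1 it suffices to show that $\|Z_n/\sqrt f\|\sim\sqrt2\rho$ a.s.

The kernel $k_t(r)=(t-r)^{-1/2}1_{\{v_0<t-r\le v_1\}}$ is a mixture of indicators of intervals, of total weight $v_0^{-1/2}$. By (13), moving $t$ by at most $1/N$ changes $Z_n(t)$ by at most $C\ell/\sqrt{v_0}=o(\rho)$. So we may restrict $t$ to the grid $(a+\mathbb Z/N)\cap[a,T]$.

Likewise, the strong approximation changes $Z_n$ by $O(\log^2n/(n\sqrt{v_0}))=o(\rho)$. Hence, for $N\le n<2N$,
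$$\frac{Z_n(t)}{\sqrt{f(t)}}=\frac1n\sum_{i\le n}Y_i(t)+o(\rho),\qquad Y_i(t)=f(t)^{-1/2}\int k_t\,d(V_i\circ F).$$
For given $N$, the $Y_i$ are independent copies of a centered Gaussian vector $Y$. The function $f$ is uniformly continuous, $v_0=N^{-1+o(1)}$, and $v_1=N^{-o(1)}\to0$. Therefore, uniformly on the grid,
$$\operatorname{Cov}(Y(t),Y(t'))=(1+o(1))\int k_tk_{t'}\,dr+o(1)=\log\frac1{|t-t'|\vee N^{-1}}+o(\log N).\tag{29}$$
There are $O(N)$ grid points, so $\mathbb E\max|Y|\le(\sqrt2+o(1))\log N$.

For the converse fix a power $m\ge4$ of $2$, and let $k=\lfloor\log_mN\rfloor$. Consider the grid points $a+\sum_{i=i_0}^kj_im^{-i}$ with digits $j_i\in\{0,2,\dots,m-2\}$, where $i_0$ is fixed so that they lie in $[a,T]$. Two points that first differ in digit $i$ have distance between $m^{-i}$ and $m^{1-i}$.

On these points, (29) agrees up to $o(\log N)$ with the covariance of a branching random walk with $m/2$ children and step variance $\log m$. Hence
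$$\mathbb E\max Y\ge k\sqrt{2\log m\,\log(m/2)}-o(\log N).$$
Letting $m\to\infty$ shows that $\mathbb E\max|Y|\sim\sqrt2\log N$. For $\epsilon>0$ and large $N$, Gaussian concentration gives
$$P\big(\big|\max|Y|-\sqrt2\log N\big|>\epsilon\log N\big)\le N^{-\epsilon^2/3}.\tag{30}$$

Finally, fix a power $q$ of $2$. Apply (30) to $n^{-1/2}\sum_{i\le n}Y_i$ at the $q+1$ values $n=N+jN/q$, $0\le j\le q$. By Lévy's inequality and (30), all increments of the sum between consecutive such values have maximum norm at most $2\sqrt{N/q}\log N$, outside an event of probability $2qN^{-\kappa}$. These probabilities are summable over $N=2,4,8,\dots$. Apply the Borel–Cantelli lemma and let $\epsilon\to0$, $q\to\infty$. □

## 4 Lower bounds

We call $(r_n)$ a *lower rate* if
$$\liminf_{n\to\infty}\ \inf_{\tilde b_n}\ \sup_{b\in\mathcal H(\beta,L)}P_b\big(\|\tilde b_n-b\|\ge r_n\big)\ge\frac13.$$
The infimum is over all estimators based on the uncensored sample.

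**Theorem 2** *Let $0<a<T$. There is $\kappa>0$, depending only on $(\beta,L,b_0,a,T)$, such that the following are lower rates:*

1. *$\kappa n^{-1/2}\log n$, if $\beta>1/2$;*
2. *$\kappa n^{-\gamma}$, if $\beta=1/2$;*
3. *$(1-\epsilon)d_n/2$ for every $\epsilon\in(0,1)$, if $\beta<1/2$;*
4. *$\kappa(\log n)^{-\beta}$ for every $\beta\in(0,1]$, if the norm is taken over $[0,T]$.*

*Proof* 1. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, with $\chi(0)=1$. Put $m=\lfloor(\log_2n)/8\rfloor$ and, for a small constant $\epsilon>0$,
$$\psi_y(t)=\frac\epsilon{\sqrt n}\sum_{j=m}^{2m}\chi(2^j(t-y)).$$
Let $y$ run through at least $\kappa2^m$ points of $[a,T]$ with spacing $2^{1-m}$. Both $\psi_y$ and $\psi_y'$ tend to zero uniformly, so $b_0+\psi_y\in\mathcal H(\beta,L)$ for large $n$. These boundaries have mutual distance at least $\epsilon m/\sqrt n$.

Let $f_y$ be the exit density of $b_0+\psi_y$ and $f_0$ that of the constant $b_0$. All have total mass one, since the boundaries are bounded. Put
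$$\Psi(t)=\int_0^t|\psi_y(t)-\psi_y(r)|\,(t-r)^{-3/2}\,dr.$$
The $j$th summand of $\psi_y$ contributes at most $C\epsilon n^{-1/2}\min(2^{j/2},2^{-j}|t-y|^{-3/2})$. Therefore
$$\Psi(t)\le C\epsilon n^{-1/2}\min\big(2^m,\ |t-y|^{-1/2},\ |t-y|^{-3/2}\big)=o(1).$$
By (3), $\sup f_y\le C+o(1)\sup f_y$ on every interval $[0,t]$, so $f_y\le C$. A second use of (3) gives $|f_y-f_0|\le C(\psi_y+\Psi)$.

The two densities agree on $[0,a/2]$, and $f_0(t)\ge\kappa t^{-3/2}$ afterwards. Hence
$$\int_0^\infty\frac{(f_y-f_0)^2}{f_0}\,dt\le\frac{C\epsilon^2m}n.$$
The Kullback–Leibler divergence of the samples is thus at most $C\epsilon^2m$. By Fano's inequality, every rule for identifying $y$ has maximal error probability at least $1-(C\epsilon^2m+\log2)/\log(\kappa2^m)$. For small $\epsilon$ and large $n$ this exceeds $1/3$.

For the other parts we use two boundaries $b_1,b_2\in\mathcal H(\beta,L)$ and realize their exit times on the same Brownian path. If $nP(\tau_{b_1}\ne\tau_{b_2})\le1/3$, the laws of the samples have total variation distance at most $1/3$. Half the distance between $b_1$ and $b_2$ is then a lower rate. In parts 2 and 3 we take
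$$b_1(t)=H-L|T-t|^\beta,\qquad H=b_0+LT^\beta.$$

2\. Obtain $b_2$ from $b_1$ by linear interpolation on $[T-2h,T-h]$. Linear interpolation preserves a concave modulus of continuity, so $b_2\in\mathcal H(1/2,L)$. By convexity $b_2\ge b_1$, and by scaling $\|b_2-b_1\|=\kappa\sqrt h$ for small $h$. The exit times can differ only if $\tau_{b_1}\in[T-2h,T-h]$.

Put $r=T-2h$. Let $G(y)$ be the probability that a backward Brownian motion from $(r,y)$ stays below $b_1$ until time $T/2$. Since $b_1$ increases on $[0,T]$, (9) and the reflection principle give
$$\begin{aligned}P(\tau_{b_1}\ne\tau_{b_2})&\le C\int_{-\infty}^{b_1(r)}G(y)\,e^{-(b_1(r)-y)^2/(2h)}\,dy\\&\le C\sqrt h\int_{-\infty}^{b_1(r)}G(y)\,\phi_{2h}(H-y)\,dy.\end{aligned}$$
The second line uses $H-b_1(r)=L\sqrt{2h}$. The last integral is the probability that $B(v)>L\sqrt v$ on $[2h,T/2]$. By (12) it is at most $Ch^\lambda$. So it suffices to take $\sqrt h$ equal to a small multiple of $n^{-\gamma}$.

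3\. Let $d=(1-\epsilon)d_n$ and $b_2(t)=\min\{b_1(t),\,H-d+L|T-t|^\beta\}$. For large $n$, $b_2\in\mathcal H(\beta,L)$ and $\|b_1-b_2\|=d$. If the exit times differ, then $\sigma=\tau_{b_2}$ satisfies
$$|T-\sigma|<v_d,\qquad W(\sigma)=H-d+L|T-\sigma|^\beta,\qquad W\le b_1\text{ on }[0,\sigma].$$

Put $\mu(t)=\mu_d((T-t)_+)$, $\mu_*=\mu(T)$ and $y(t)=b_0+\int_0^t\mu$. The function $\mu$ increases up to time $T-v_d$ and is constant afterwards. Up to that time $y=b_1$, and afterwards $y(t)=H-d+\mu_*(t-T)$. Also $L|T-\sigma|^\beta\ge\mu_*|T-\sigma|$. Integration by parts gives
$$\int_0^\sigma\mu\,d(W-y)=\mu_*\big(W(\sigma)-y(\sigma)\big)-\int_0^\sigma(W-y)\,d\mu\ge\mu_*^2(T-\sigma)_+.$$
Consequently,
$$\int_0^\sigma\mu\,dW-\frac12\int_0^\sigma\mu^2\ge\frac12\int_0^T\mu^2\ge I(d)-C.$$
The maximal inequality for the exponential martingale yields $P(\tau_{b_1}\ne\tau_{b_2})\le Ce^{-I(d)}$. This is $o(1/n)$, because $I(d)=(1-\epsilon)^{-(1-2\beta)/\beta}\log n$.

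4\. Let $h=b_0^2/(4\log n)$, $b_1\equiv b_0$ and $b_2(t)=b_0+L\min\{t,(h-t)_+\}^\beta$. Their distance on $[0,T]$ is $L(h/2)^\beta$ for large $n$. The exit times can differ only if $\tau_{b_1}\le h$, which has probability at most $e^{-b_0^2/(2h)}=n^{-2}$. □

**Remark and Conclusion** On $[a,T]$, $a>0$, the estimator (4) attains the minimax order for every $\beta\ne1/2$ without knowledge of $\beta$ or $L$. For $\beta<1/2$, (6) and Theorem 2 show that $\hat b_n+d_n/2$ attains the exact minimax error $d_n/2$. On $[0,T]$, the estimator in (7), whose cutoff depends on the class, attains the minimax order $(\log n)^{-\beta}$.

A finite number of further derivatives does not improve the rate $n^{-1/2}\log n$. With $m=\lfloor(\log_2n)/(8k)\rfloor$, the proof of Theorem 2, part 1, uses only boundaries whose first $k$ derivatives tend to zero uniformly.

Two questions are left open. For $\beta=1/2$ our upper and lower bounds differ by a factor $\log n$. For $\beta>1/2$, (8) gives the exact constant of the empirical estimator, but we have not determined the minimax constant for the supremum norm.
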